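\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage{hyperref}

\hypersetup{colorlinks=true,linkcolor=blue!55!black,citecolor=blue!55!black,urlcolor=blue!55!black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\bits}{\{0,1\}}
\newcommand{\F}{\mathbb F}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\Cdim}{\operatorname{Cdim}}

\title{A Sharp Sauer--Shelah Lemma for Contradiction Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
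\maketitle

\begin{abstract}
We study the clique number $\omega_m(H)$ of the order-$m$ contradiction graph of a binary concept class $H$. Every shattered mistake tree of depth $m$ gives a clique. If $H$ has Littlestone dimension $d$, such a tree has at most $\binom{m}{\le d}\sim m^d/d!$ leaves, whereas the argument of Alon, Moran, Schefler, and Yehudayoff bounds cliques only by $(2m+1)^d$. First, we prove that the larger bound is the true one: for every $d$, there is a class of Littlestone dimension $d$ with $\omega_m(H)\sim(2m)^d$. We also show that no bound of the Sauer--Shelah form $(Cm/d)^d$ holds, even when $m$ is linear in $d$.

We then compare cliques with trees for every class. Either $\omega_m(H)=2^m$ for all $m$, or $\omega_m(H)=\Theta(m^k)$ for an integer $k$. In the second case, the largest clique exceeds the largest shattered tree by a factor of at most $2^kk!+o(1)$, and this constant is optimal for every $k$. As an application, we show that Lov\'asz's set-pair inequality for flats fails in general matroids by the largest possible factor.
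\end{abstract}

\section{Introduction}\label{sec:intro}

The realizable samples of a binary concept class $H\subseteq\bits^X$ form a graph at each sample length. In the \emph{contradiction graph} $G_m(H)$, two realizable samples of length $m$ are joined if they label some point differently. Alon, Moran, Schefler, and Yehudayoff~\cite{AMSY24} introduced these graphs and proved a dichotomy for their clique numbers $\omega_m(H)$. Either $\omega_m(H)=2^m$ for every $m$, or $\omega_m(H)$ is bounded by a polynomial, and the latter happens exactly when $H$ is learnable with approximate differential privacy. Campbell, Ibaibarriaga, and Reyzin~\cite{CIR26} showed that the graphs determine the VC and Littlestone dimensions exactly. They also related cliques to subcube partitions and biclique covers, and gave conditions under which a clique is the set of branches of a mistake tree.

This paper asks how much larger than a mistake tree a clique can be. Let $\tau_m(H)$ be the largest number of leaves in a mistake tree of depth at most $m$ shattered by $H$. The branches of such a tree contradict one another, so $\tau_m(H)\le\omega_m(H)$. For a class of Littlestone dimension $d\ge1$ and for $m\ge d$, the known upper bounds are
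\begin{equation}\label{eq:known}
\tau_m(H)\le\binom{m}{\le d}\le\Bigl(\frac{em}{d}\Bigr)^d
\qquad\text{and}\qquad
\omega_m(H)\le(2m+1)^d .
\end{equation}
The first is the sequential Sauer--Shelah lemma. The second comes from a greedy argument of Alon et al.\ and lacks the division by $d!$. This missing factor is the source of the logarithm in their estimate $d\le\Cdim(H)\le O(d\log d)$ for the \emph{clique dimension}, the largest $m$ with $\omega_m(H)=2^m$. They asked whether the logarithm can be removed. The direct way to remove it would be a positive answer to the following question.

\begin{problem}\label{prob:sauer}
Do cliques obey a Sauer--Shelah bound? That is, is there an absolute constant $C$ such that $\omega_m(H)\le(Cm/d)^d$ whenever $\Ldim(H)=d\ge1$ and $m\ge d$?
\end{problem}

We prove that they do not. In fact, the greedy bound is asymptotically exact, including its leading constant. For every $d\ge1$, there is a class $H_d$ with
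\[
\Ldim(H_d)=d
\qquad\text{and}\qquad
\omega_m(H_d)=(1+o(1))\,(2m)^d\quad\text{as }m\to\infty .
\]
The failure is not confined to samples much longer than the dimension. For every $C$, there is a constant $\lambda$ such that explicit classes exceed the bound of Problem~\ref{prob:sauer} at $m=\lambda d$ by a factor exponential in $d$.

Our second result concerns an arbitrary fixed class. The dichotomy of Alon et al.\ bounds its clique numbers from above, but does not say how they actually grow.

\begin{problem}\label{prob:growth}
Which growth rates can the sequence $(\omega_m(H))_{m\ge1}$ have, and how does it compare with $(\tau_m(H))_{m\ge1}$?
\end{problem}

We prove that every class of finite Littlestone dimension has an integer $k\le\Ldim(H)$ such that $\omega_m(H)=\Theta(m^k)$ and
\[
\binom{m}{\le k}\ \le\ \tau_m(H)\ \le\ \omega_m(H)\ \le\ \bigl(2^kk!+o(1)\bigr)\,\tau_m(H).
\]
Thus rates such as $m^{3/2}$ and $m\log m$ never occur, and the cliques and trees of any one class agree up to a constant factor. By our first result, the constant $2^kk!$ cannot be lowered for any $k$.

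\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
 & \textbf{Mistake trees} & \textbf{Cliques}\\ \hline
\textbf{Largest size as $m\to\infty$} & $\sim m^d/d!$ & $\sim(2m)^d$ (Theorem~\ref{thm:sharp})\\
\textbf{At most $(Cm/d)^d$} & yes & no (Corollary~\ref{cor:no-sauer})\\
\textbf{Integer growth exponent} & yes~\cite{Bha21} & yes (Theorem~\ref{thm:growth})
\end{tabular}
\caption{Shattered trees of depth $m$ and cliques of $G_m(H)$, for classes of Littlestone dimension $d$. The right column is proved in this paper.}
\label{fig:summary}
\end{figure}

The construction also has a consequence outside learning theory. Lov\'asz~\cite{Lov77} extended Bollob\'as's set-pair inequality to flats of rank $d$ in representable matroids. In Appendix~\ref{apx:matroids}, we determine the corresponding maximum for general matroids asymptotically. It is larger by a factor of $d!$.

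We do not settle whether $\Cdim(H)=O(\Ldim(H))$. Our results rule out a proof through the bound of Problem~\ref{prob:sauer}. In the last section, we explain why the basic classes of this paper do not separate the two dimensions, and we state a weaker bound that would suffice.

\section{Related work}\label{sec:related}

The Sauer--Shelah lemma~\cite{Sau72,She72} bounds the number of labelings of a fixed sample in terms of VC dimension. Its analogue for mistake trees and Littlestone dimension~\cite{Lit88} underlies agnostic online learning~\cite{BPS09,RST15}. Bhaskar~\cite{Bha21} studied $\tau_m$ under the name \emph{thicket shatter function}. He proved that its growth exponent, the \emph{thicket density}, is an integer, and identified it with a rank of Shelah. Section~\ref{sec:growth} can be viewed as a counterpart of his theorem for cliques, although we do not use his result. Its main input is the lemma of Alon et al.~\cite{AMSY24} that every clique has a balanced point. We include the short counting proof of this lemma found by Campbell et al.~\cite{CIR26}.

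In extremal set theory, a clique is a \emph{weakly cross-intersecting} system of set pairs, a relaxation of the systems of Bollob\'as~\cite{Bol65}. Tuza's inequality for such systems~\cite{Tuz87} gives $\omega_m(H)\le(em/d)^d$ for $m\ge2d$ when $H$ consists of all sets of size at most $d$. See~\cite{KNPV12} for lower bounds. Hence the standard extremal class for the Sauer--Shelah lemma does satisfy the bound of Problem~\ref{prob:sauer}. In query complexity, a clique is an \emph{unambiguous DNF}. Balodis et al.~\cite{BBGJK21} and Pabbaraju~\cite{Pab26} constructed unambiguous DNFs whose certificate complexity is nearly quadratic, and then exactly quadratic, in their width. Those results concern the depth needed to evaluate a DNF, while ours concern the number of its terms.

Our classes are families of sets with small pairwise intersections. We obtain them in two standard ways: from graphs of low-degree polynomials, as in~\cite{NW94}, and from the semi-random method of R\"odl~\cite{Rod85,PS89,Kah96}. For the polynomials themselves, the covering theorem of Jamison~\cite{Jam77} and Brouwer and Schrijver~\cite{BS78} is an obstacle, which we avoid by deleting one point from each graph. De Beule et al.~\cite{DHSV16} showed earlier that the planar case of this theorem fails by a constant factor in certain non-Desarguesian planes.

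\section{Definitions and preliminaries}\label{sec:defs}

All domains and concept classes are nonempty. We identify a concept with the set of points that it labels $1$, and we write $\binom{m}{\le d}=\sum_{j=0}^d\binom mj$.

\subsubsection*{Learning theory}

A labeled sequence $((x_1,y_1),\ldots,(x_m,y_m))$ is \emph{$H$-realizable} if some $h\in H$ has $h(x_i)=y_i$ for every $i$. Points may repeat. For $x\in X$ and $b\in\bits$, put
\[
H^{x,b}=\{h\in H:h(x)=b\}.
\]

\begin{definition}[Littlestone dimension~\cite{Lit88}]
A \emph{mistake tree} is a finite rooted tree in which each internal node is labeled by a point of $X$ and has two outgoing edges, labeled $0$ and $1$. Its leaves may lie at different depths. The tree is \emph{shattered} by $H$ if the labeled sequence read along each root-to-leaf path is $H$-realizable. Let $\tau_m(H)$ be the largest number of leaves in a shattered tree of depth at most $m$. The \emph{Littlestone dimension} of $H$ is
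\[
\Ldim(H)=\sup\{d\ge0:\tau_d(H)=2^d\}.
\]
\end{definition}

If a deterministic online learner makes at most $d$ mistakes on every $H$-realizable sequence, then $\Ldim(H)\le d$. Indeed, an adversary can force a mistake at every level of a complete shattered tree.

\subsubsection*{Contradiction graphs}

\begin{definition}[Contradiction graph~\cite{AMSY24}]
The vertices of $G_m(H)$ are the $H$-realizable labeled sequences of length $m$. Two of them are adjacent if, for some $x\in X$, one contains $(x,0)$ and the other contains $(x,1)$. We write $\omega_m(H)$ for the clique number of $G_m(H)$.
\end{definition}

Let $A,B\subseteq X$ be disjoint, with $1\le|A|+|B|\le m$. We write $S(A,B)$ for a sequence of length $m$ that lists the points of $A$ with label $1$ and the points of $B$ with label $0$, repeating entries if necessary. If $A\in H$, then $S(A,B)$ is a vertex of $G_m(H)$. Two such vertices $S(A,B)$ and $S(A',B')$ are adjacent exactly when $A'\cap B\ne\emptyset$ or $A\cap B'\ne\emptyset$.

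The next two lemmas collect known facts, including both bounds in~\eqref{eq:known}. For completeness, their proofs are in Appendix~\ref{apx:proofs}.

\begin{lemma}\label{lem:trees}
Let $H$ be a concept class, let $m\ge1$, and let $n\ge0$.
\begin{enumerate}[label=(\roman*)]
\item $\tau_m(H)\le\omega_m(H)\le\min\{2^m,|H|\}$.
\item If $H^{x,0}$ and $H^{x,1}$ are nonempty, then $\tau_{n+1}(H)\ge\tau_n(H^{x,0})+\tau_n(H^{x,1})$.
\item If $|H|\ge n+1$, then $\tau_n(H)\ge n+1$.
\item If $\Ldim(H)\le d$, then $\tau_n(H)\le\binom{n}{\le d}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[cf.~\cite{AMSY24,CIR26}]\label{lem:split}
Let $H$ be a concept class and let $m\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $\omega_m(H)\ge2$, then there is a point $x$ such that $H^{x,0}$ and $H^{x,1}$ are nonempty,
\[
\min_{b\in\bits}\omega_m(H^{x,b})\ge\frac{\omega_m(H)-1}{2m},
\qquad\text{and}\qquad
\omega_m(H^{x,0})+\omega_m(H^{x,1})\ge\omega_m(H).
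\]
\item If $\Ldim(H)\le d$, then $\omega_m(H)\le(2m+1)^d$.
\end{enumerate}
\end{lemma}

\subsubsection*{Packings}

\begin{definition}
Let $d\ge1$. A family of sets is a \emph{$d$-packing} if any two distinct members have fewer than $d$ points in common.
\end{definition}

\begin{lemma}\label{lem:packing}
A $d$-packing $H$ has a deterministic online learner that makes at most $d$ mistakes. In particular, $\Ldim(H)\le d$.
\end{lemma}

\begin{proof}
The learner predicts $1$ on points already seen to be positive and $0$ on all other points. Each mistake reveals a new positive point. After $d$ mistakes, only one member of $H$ contains all the revealed points, and the learner follows that member from then on.
\end{proof}

To find nearly optimal packings, we use the theorem of Pippenger and Spencer~\cite{PS89}, in the form without a regularity assumption given by Kahn~\cite{Kah96}. The \emph{codegree} of two distinct vertices of a hypergraph is the number of edges containing both.

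\begin{theorem}[\cite{PS89,Kah96}]\label{thm:nibble}
For every integer $r\ge2$ and every $\varepsilon>0$, there are $\delta>0$ and $D_0$ such that the following holds for all $D\ge D_0$. If a finite $r$-uniform hypergraph has all degrees at most $D$ and all codegrees at most $\delta D$, then its edges can be partitioned into at most $(1+\varepsilon)D$ matchings.
\end{theorem}

\section{Cliques larger than trees}\label{sec:large}

We prove that the greedy bound of Lemma~\ref{lem:split}(ii) is asymptotically attained. We start with an explicit construction that contains the main idea and already answers Problem~\ref{prob:sauer}.

Consider the graphs of the $p^d$ polynomials of degree less than $d$ over $\F_p$. They form a $d$-packing. We would like to give each polynomial a short list of negative examples that excludes all the others. Each negative example excludes a hyperplane of $\F_p^d$, so such a list needs at least $d(p-1)$ entries~\cite{Jam77,BS78}. This leads only to cliques of size about $(m/d)^d$.

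The situation changes if one point is deleted from each graph. We divide the polynomials into cells and give each cell its own evaluation point. Each polynomial loses its value at the evaluation point of its own cell. The entire column above that point is then negative for it, and these $p$ negative examples exclude all the other cells at once. Separating the polynomials within a cell is cheap, because the cell is small.

\begin{proposition}\label{prop:explicit}
Let $d,s\ge1$, and let $p\ge s^d+d$ be prime. There are $p^d$ pairs of finite sets $(A_w,B_w)$ such that
\begin{enumerate}[label=(\roman*)]
\item $|A_w\cap A_{w'}|<d$ for $w\ne w'$;
\item $A_{w'}\cap B_w=\emptyset$ if and only if $w=w'$;
\item $|A_w|=s^d+d-1$ and $|B_w|\le(1+d/s)\,p$.
\end{enumerate}
Moreover, the sets $A_w$ realize all $2^d$ labelings of some set of $d$ points.
\end{proposition}

\begin{proof}
Partition $\F_p$ into sets $I_1,\ldots,I_s$, each of size at most $\lceil p/s\rceil$. Choose $s^d+d$ distinct elements of $\F_p$. Call them $y_1,\ldots,y_d$ and $z_c$ for $c\in[s]^d$, and let $Z$ be the set of all of them. The domain is $Z\times\F_p$.

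Let $w$ range over the polynomials of degree less than $d$ over $\F_p$. The \emph{cell} of $w$ is the vector $c\in[s]^d$ with $w(y_i)\in I_{c_i}$ for every $i\in[d]$. For $w$ in cell $c$, define
\[
A_w=\bigl\{(z,w(z)):z\in Z\setminus\{z_c\}\bigr\},
\qquad
B_w=\bigl(\{z_c\}\times\F_p\bigr)\ \cup\ \bigcup_{i=1}^d\Bigl(\{y_i\}\times\bigl(I_{c_i}\setminus\{w(y_i)\}\bigr)\Bigr).
\]
Two distinct polynomials agree at fewer than $d$ points, which gives (i). Item (iii) follows from $\lceil p/s\rceil-1\le p/s$.

For (ii), the sets $A_w$ and $B_w$ are disjoint by definition. Let $w$ lie in cell $c$, and let $w'\ne w$. If $w'$ lies in another cell, then
\[
(z_c,w'(z_c))\in A_{w'}\cap B_w .
\]
If $w'$ also lies in cell $c$, choose $i$ with $w'(y_i)\ne w(y_i)$. Both values belong to $I_{c_i}$, so
\[
(y_i,w'(y_i))\in A_{w'}\cap B_w .
\]
Finally, the values $w(y_1),\ldots,w(y_d)$ can be prescribed arbitrarily. Hence every labeling of the points $(y_1,0),\ldots,(y_d,0)$ is realized.
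\end{proof}

With $s=d$, each pair has $|A_w|+|B_w|\le3p$. We therefore obtain a clique of size $(m/3)^d$ at length $m=3p$, provided that $p\ge d^d+d$. Taking products carries part of this gain down to lengths linear in $d$.

\begin{theorem}\label{thm:linear}
Let $1\le g\le d$ and $m\ge6(2g)^{2g}d$ be integers. There is a finite class $H$ with $\Ldim(H)=d$ and
\[
\omega_m(H)\ge\Bigl(\frac{g\,m}{6d}\Bigr)^d .
\]
\end{theorem}

\begin{proof}
Put $r=\lfloor d/g\rfloor$, and write $d=d_1+\cdots+d_r$ with $g\le d_j\le2g-1$ for every $j$. By Bertrand's postulate, there is a prime $p$ with
\[
\frac{gm}{6d}\le p\le\frac{gm}{3d}.
\]
Then $p\ge(2g)^{2g}\ge d_j^{\,d_j}+d_j$ for every $j$. For each $j$, apply Proposition~\ref{prop:explicit} with both $d$ and $s$ equal to $d_j$, using disjoint domains for different $j$. This gives $p^{d_j}$ pairs $(A^j_w,B^j_w)$, each with $|A^j_w|+|B^j_w|\le3p$.

For each of the $p^d$ tuples $\mathbf w=(w_1,\ldots,w_r)$, put
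\[
A_{\mathbf w}=\bigcup_{j=1}^rA^j_{w_j},
\qquad
B_{\mathbf w}=\bigcup_{j=1}^rB^j_{w_j},
\]
and let $H$ consist of the sets $A_{\mathbf w}$. Running the learner of Lemma~\ref{lem:packing} separately on each domain makes at most $d_1+\cdots+d_r=d$ mistakes. Also, $H$ realizes all labelings of some $d$ points. Hence $\Ldim(H)=d$.

The sets $A_{\mathbf w}$ and $B_{\mathbf w}$ are disjoint, and their total size is at most $3pr\le m$. Thus $S(A_{\mathbf w},B_{\mathbf w})$ is a vertex of $G_m(H)$. Two distinct tuples differ in some coordinate $j$, and the corresponding vertices contradict each other on the $j$th domain. Therefore $\omega_m(H)\ge p^d$.
\end{proof}

\begin{corollary}\label{cor:no-sauer}
The constant in Problem~\ref{prob:sauer} does not exist. More precisely, for every integer $C\ge1$ there is an integer $\lambda$ with the following property. For all sufficiently large $d$, there is a class $H$ with $\Ldim(H)=d$ such that, at $m=\lambda d$,
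\[
\omega_m(H)\ \ge\ 2^d\Bigl(\frac{eCm}{d}\Bigr)^d\ \ge\ 2^d\,\tau_{Cm}(H).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:linear} with $g=\lceil12eC\rceil$, $\lambda=6(2g)^{2g}$, and any $d\ge g$. This gives the first inequality. The second follows from Lemma~\ref{lem:trees}(iv).
\end{proof}

To reach the constant $2^d$, each pair of cells should be separated only once. We use a tournament on the cells to decide which of the two supplies the negative examples. A concept then meets only about half of the columns, which leaves room for $2^d$ times as many concepts in a $d$-packing. Theorem~\ref{thm:nibble} shows that almost all of this room can be used.

\begin{theorem}\label{thm:sharp}
For every $d\ge1$, there is a class $H_d$ on a countable domain such that $\Ldim(H_d)=d$ and
\[
\lim_{m\to\infty}\frac{\omega_m(H_d)}{(2m)^d}=1 .
\]
Consequently, $\max\{\omega_m(H):\Ldim(H)\le d\}=(1+o(1))(2m)^d$ as $m\to\infty$.
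\end{theorem}

\begin{proof}
Fix $0<\varepsilon<1$. For every sufficiently large $m$, we construct a finite $d$-packing $H$ with
\begin{equation}\label{eq:goal}
\omega_m(H)\ge\frac{(2m)^d}{(1+\varepsilon)^{d+3}} .
\end{equation}

\medskip\noindent\emph{The tournament.}
Choose an integer $M>d$ with $2d/M^{1/d}\le\varepsilon$, and a tournament on $[M]$ such that
\begin{equation}\label{eq:tournament}
\bigl|\{c\in[M]:a\to c\text{ for all }a\in J\}\bigr|\le(1+\varepsilon)2^{-d}M
\qquad\text{for every }J\subseteq[M]\text{ with }|J|=d .
\end{equation}
To see that this is possible, orient the edges independently and uniformly at random. The left side of~\eqref{eq:tournament} is then binomial with parameters $M-d$ and $2^{-d}$. By Hoeffding's inequality and a union bound,~\eqref{eq:tournament} fails with probability at most $M^d\exp(-2\varepsilon^24^{-d}M)$, which is less than $1$ for large $M$.

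From now on, $M$ is fixed and $m\to\infty$. Put
\[
q=\Bigl\lfloor\frac{m-M}{1+\varepsilon}\Bigr\rfloor,
\qquad
t=\Bigl\lfloor\frac{2q}{((1+\varepsilon)M)^{1/d}}\Bigr\rfloor .
\]
Both numbers tend to infinity, and
\begin{equation}\label{eq:t}
dt\le\varepsilon q,
\qquad
(1+\varepsilon)2^{-d}M\,t^d\le q^d .
\end{equation}
In particular, $t\le q$.

\medskip\noindent\emph{The candidates.}
The domain is the disjoint union of the following parts:
\begin{itemize}
\item a \emph{shared} part $U_a$ of size $q$, for each $a\in[M]$;
\item parts $V_{c,1},\ldots,V_{c,d}$ of size $t$, for each $c\in[M]$;
\item a part $W_{c,a}$ of size $q$, for each $a,c\in[M]$ with $a\not\to c$, including $a=c$.
\end{itemize}
We call the parts $V_{c,i}$ and $W_{c,a}$ \emph{private to $c$}. A \emph{candidate of type $c$} is a set consisting of one point from each part private to $c$ and one point from each $U_a$ with $a\to c$. The parts $W_{c,a}$ serve only to make the counts uniform: every candidate has $M+d$ points, and there are $t^dq^M$ candidates of each type.

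\medskip\noindent\emph{The packing.}
Form a hypergraph whose vertices are the $d$-element subsets of the domain. Each candidate $A$ contributes one edge, consisting of all the $d$-element subsets of $A$. This hypergraph is $\binom{M+d}{d}$-uniform and has $Mt^dq^M$ edges. A matching in it is a family of candidates that forms a $d$-packing.

We claim that all degrees are at most $D:=q^M$. Fix a type and a set $R$ of $j$ points. The number of candidates of that type containing $R$ is either zero or equal to $t^dq^M$ divided by the product of the sizes of the $j$ parts that $R$ meets. In particular, it is at most $t^{d-j}q^M$.

Now let $|R|=d$, and suppose that $R$ lies in some candidate. If $R$ contains a private point, then only one type contributes, so the degree of $R$ is at most $q^M$. Otherwise, $R$ consists of one point from each $U_a$ with $a\in J$, for some $d$-element set $J\subseteq[M]$. Only the types counted in~\eqref{eq:tournament} contribute. By~\eqref{eq:t}, the degree of $R$ is at most
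\[
(1+\varepsilon)2^{-d}M\cdot t^dq^{M-d}\le q^M .
\]
This proves the claim.

The union of two distinct $d$-element sets has at least $d+1$ points. Hence every codegree is at most $Mq^M/t=o(D)$. For large $m$, Theorem~\ref{thm:nibble} therefore partitions the edges into at most $(1+\varepsilon)D$ matchings. The largest of them gives a $d$-packing $H$ of candidates with
\[
|H|\ge\frac{Mt^dq^M}{(1+\varepsilon)D}=\frac{Mt^d}{1+\varepsilon}
=(1-o(1))\frac{(2q)^d}{(1+\varepsilon)^2}
=(1-o(1))\frac{(2m)^d}{(1+\varepsilon)^{d+2}} .
\]

\medskip\noindent\emph{The clique.}
For $A\in H$ of type $c$, put
\[
B_A=U_c\ \cup\ \bigcup_{i=1}^d\,(V_{c,i}\setminus A).
\]
Since $c\not\to c$, the set $A$ misses $U_c$, and so $A\cap B_A=\emptyset$. By~\eqref{eq:t},
\[
|A|+|B_A|=M+q+dt\le M+(1+\varepsilon)q\le m .
\]
Thus $S(A,B_A)$ is a vertex of $G_m(H)$.

Let $A,A'\in H$ be distinct, with types $c$ and $c'$. If $c\ne c'$, we may assume that $c\to c'$. Then $A'$ contains a point of $U_c\subseteq B_A$. If $c=c'$, then $A$ and $A'$ choose different points in some part $V_{c,i}$, because they have fewer than $d$ points in common. Again $A'$ meets $B_A$. The vertices $S(A,B_A)$ therefore form a clique of size $|H|$, and~\eqref{eq:goal} holds for all large $m$.

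\medskip\noindent\emph{A single class.}
Take these packings for $\varepsilon=1/2,1/3,\ldots$ and, for each $\varepsilon$, for all sufficiently large $m$. Place them on pairwise disjoint domains, and let $H_d$ be their union. Sets from different packings are disjoint, so $H_d$ is again a $d$-packing, and $\Ldim(H_d)\le d$ by Lemma~\ref{lem:packing}. Each of the cliques above remains a clique for $H_d$. Hence
\[
\liminf_{m\to\infty}\frac{\omega_m(H_d)}{(2m)^d}\ge1 .
\]
Lemma~\ref{lem:split}(ii) gives the matching upper bound for every class of Littlestone dimension at most $d$. It also shows that $\Ldim(H_d)$ cannot be smaller than $d$.
\end{proof}

Repeated examples play no essential role in this section. We may add $m$ new points that are negative for every concept and pad the samples with them. The lower bounds therefore also hold for the duplicate-free contradiction graphs of~\cite{CIR26}.

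\section{Mistake trees from cliques}\label{sec:growth}

In this section, we prove that the classes $H_d$ exhibit the largest possible asymptotic gap between cliques and trees. If $\Ldim(H)=\infty$, then $\tau_m(H)=\omega_m(H)=2^m$ for every $m$ by Lemma~\ref{lem:trees}(i). The following theorem covers all other classes.

\begin{theorem}\label{thm:growth}
Let $H$ be a class of finite Littlestone dimension. There is an integer $k$ with $0\le k\le\Ldim(H)$ such that
\begin{enumerate}[label=(\roman*)]
\item $\omega_m(H)=O(m^k)$;
\item $\omega_m(H)\ge\tau_m(H)\ge\binom{m}{\le k}$ for every $m\ge1$;
\item $\displaystyle\limsup_{m\to\infty}\frac{\omega_m(H)}{\tau_m(H)}\le2^kk!$.
\end{enumerate}
In particular, $\omega_m(H)=\Theta(m^k)$.
\end{theorem}

The proof builds a tree of a fixed depth $n$ from cliques whose samples are much longer than $n$. The root is the point supplied by Lemma~\ref{lem:split}(i). This point depends on the sample length, and so do the two subclasses below it. We therefore state the next two lemmas for sequences of classes. Their hypotheses pass to subsequences, so they can be applied several times in succession.

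The first lemma shows that growth faster than $m^k$ forces trees of order $m^{k+1}$.

\begin{lemma}\label{lem:jump}
Let $k\ge0$ be an integer. Let $(H_i)$ be a sequence of classes and $(m_i)$ a sequence of positive integers with $\omega_{m_i}(H_i)/m_i^k\to\infty$. Then, for every $n\ge0$, there are infinitely many $i$ such that
\[
\tau_n(H_i)\ge\binom{n}{\le k+1}.
\]
\end{lemma}

\begin{proof}
We use induction on $n$, for all $k$ and all sequences at once. The case $n=0$ is trivial. If $k=0$, then $|H_i|\ge\omega_{m_i}(H_i)\to\infty$, and Lemma~\ref{lem:trees}(iii) gives $\tau_n(H_i)\ge n+1=\binom{n}{\le1}$ for large $i$.

Let $n,k\ge1$. For large $i$, we have $\omega_{m_i}(H_i)\ge2$, so Lemma~\ref{lem:split}(i) splits $H_i$ at a point into two nonempty classes. Call them $H_i'$ and $H_i''$, where $\omega_{m_i}(H_i')\ge\omega_{m_i}(H_i'')$. Then
\[
\frac{\omega_{m_i}(H_i')}{m_i^k}\ge\frac{\omega_{m_i}(H_i)}{2m_i^k}\to\infty,
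\qquad
\frac{\omega_{m_i}(H_i'')}{m_i^{k-1}}\ge\frac{\omega_{m_i}(H_i)-1}{2m_i^k}\to\infty .
\]
Apply the induction hypothesis to $(H_i')$ with $k$. Along the resulting subsequence, apply it to $(H_i'')$ with $k-1$. By Lemma~\ref{lem:trees}(ii), infinitely many $i$ satisfy
\[
\tau_n(H_i)\ge\binom{n-1}{\le k+1}+\binom{n-1}{\le k}=\binom{n}{\le k+1}.\qedhere
\]
\end{proof}

The second lemma keeps track of the leading constant.

\begin{lemma}\label{lem:constant}
Let $k,c\ge0$ be integers. Let $(H_i)$ be a sequence of classes, let $m_i\to\infty$, and suppose that
\[
\liminf_{i\to\infty}\frac{\omega_{m_i}(H_i)}{(2m_i)^k}>c .
\]
Then, for every $n\ge c$, there are infinitely many $i$ such that
\[
\tau_n(H_i)\ge(c+1)\binom{n-c}{\le k}.
\]
\end{lemma}

\begin{proof}
We use induction on $n$, for all $k$, all $c\le n$, and all sequences at once. For large $i$, we have $|H_i|\ge\omega_{m_i}(H_i)\ge c+1$. Hence $\tau_n(H_i)\ge\tau_c(H_i)\ge c+1$ by Lemma~\ref{lem:trees}(iii). This proves the statement when $n=c$ or $k=0$.

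Let $n>c$ and $k\ge1$. Then $\omega_{m_i}(H_i)\to\infty$, and we split $H_i$ into $H_i'$ and $H_i''$ as in the preceding proof. After passing to a subsequence, the limits
\[
a'=\lim_{i\to\infty}\frac{\omega_{m_i}(H_i')}{(2m_i)^k},
\qquad
a''=\lim_{i\to\infty}\frac{\omega_{m_i}(H_i'')}{(2m_i)^k}
\]
exist in $[0,\infty]$. They satisfy $a'\ge a''$ and $a'+a''>c$. Lemma~\ref{lem:split}(i) also gives
\[
\liminf_{i\to\infty}\frac{\omega_{m_i}(H_i'')}{(2m_i)^{k-1}}
\ge\liminf_{i\to\infty}\frac{\omega_{m_i}(H_i)-1}{(2m_i)^k}>c .
\]

Suppose first that $a'>c$. Apply the induction hypothesis to $(H_i')$ with parameters $(k,c)$, and then to $(H_i'')$ with parameters $(k-1,c)$. By Lemma~\ref{lem:trees}(ii), infinitely many $i$ satisfy
\[
\tau_n(H_i)\ge(c+1)\binom{n-1-c}{\le k}+(c+1)\binom{n-1-c}{\le k-1}=(c+1)\binom{n-c}{\le k}.
\]

Now suppose that $a'\le c$. Since $a'+a''>c$, we have $0<a''\le a'\le c$. Put $c'=\lceil a'\rceil-1$ and $c''=\lceil a''\rceil-1$. These integers lie between $0$ and $c-1$, and they satisfy $a'>c'$ and $a''>c''$. Moreover, $(c'+1)+(c''+1)\ge a'+a''>c$, so this integer is at least $c+1$. Apply the induction hypothesis to $(H_i')$ with parameters $(k,c')$, and then to $(H_i'')$ with parameters $(k,c'')$. Infinitely many $i$ satisfy
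\[
\tau_n(H_i)\ge(c'+1)\binom{n-1-c'}{\le k}+(c''+1)\binom{n-1-c''}{\le k}\ge(c+1)\binom{n-c}{\le k}.\qedhere
\]
\end{proof}

Both lemmas apply in particular to a constant sequence of classes, and this is how we prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Let $k$ be the least nonnegative integer with $\omega_m(H)=O(m^k)$. By Lemma~\ref{lem:split}(ii), it exists and is at most $\Ldim(H)$. This gives (i).

The first inequality in (ii) is Lemma~\ref{lem:trees}(i), and the second is trivial when $k=0$. If $k\ge1$, minimality gives a sequence $(m_i)$ with $\omega_{m_i}(H)/m_i^{k-1}\to\infty$. Lemma~\ref{lem:jump}, applied with $H_i=H$, shows that $\tau_n(H)\ge\binom{n}{\le k}$ for every $n$.

For (iii), put
\[
a=\limsup_{m\to\infty}\frac{\omega_m(H)}{(2m)^k}.
\]
By (i) and (ii), $0<a<\infty$. Let $c=\lceil a\rceil-1$, so that $c<a\le c+1$. Apply Lemma~\ref{lem:constant} with $H_i=H$ along a sequence $m_i\to\infty$ that attains the limit superior. For every $n\ge c$, we obtain
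\[
\tau_n(H)\ge a\binom{n-c}{\le k}.
\]
Hence $\liminf_{m\to\infty}\tau_m(H)/m^k\ge a/k!$, whereas $\limsup_{m\to\infty}\omega_m(H)/m^k=2^ka$. Dividing proves (iii).
\end{proof}

Together with Theorem~\ref{thm:sharp}, this answers Problem~\ref{prob:growth}.

\begin{corollary}\label{cor:optimal}
Every integer $k\ge0$ occurs in Theorem~\ref{thm:growth}, and for every $k$ the constant $2^kk!$ is attained.
\end{corollary}

\begin{proof}
For $k=0$, take a class with one concept. For $k\ge1$, take $H_k$. It satisfies $\omega_m(H_k)\sim(2m)^k$. By Theorem~\ref{thm:growth}(ii) and Lemma~\ref{lem:trees}(iv), it also satisfies $\tau_m(H_k)=\binom{m}{\le k}\sim m^k/k!$.
\end{proof}

\subsection{Bounding the exponent from a single graph}

In the dichotomy of Alon et al., a single graph with no clique of size $2^n$ forces polynomial growth of degree less than $n$. The same holds for every smaller degree, with the appropriate threshold in place of $2^n$. Their statement corresponds to $k=n-1$ below.

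\begin{corollary}\label{cor:single}
For all integers $k\ge0$ and $n\ge1$, there is a constant $C$ such that every class $H$ with
\[
\omega_n(H)<\binom{n}{\le k+1}
\]
satisfies $\omega_m(H)\le Cm^k$ for every $m\ge1$.
\end{corollary}

\begin{proof}
Otherwise, for every $i$ there are a class $H_i$ satisfying the hypothesis and a length $m_i$ with $\omega_{m_i}(H_i)>i\,m_i^k$. By Lemma~\ref{lem:jump}, some $H_i$ has $\omega_n(H_i)\ge\tau_n(H_i)\ge\binom{n}{\le k+1}$, a contradiction.
\end{proof}

\section{Discussion}\label{sec:discussion}

We determined the possible orders of growth of the clique numbers of contradiction graphs, their asymptotic maximum at each Littlestone dimension, and the largest asymptotic ratio between cliques and mistake trees.

Campbell et al.~\cite{CIR26} asked for properties that are not confined to one sample length and are captured by natural structures in the contradiction graphs. The thicket density is such a property. By Theorem~\ref{thm:growth}, whenever it is finite it equals $\lim_{m\to\infty}\log\omega_m(H)/\log m$, so it can be read from the clique numbers alone.

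The question of Alon et al.\ whether $\Cdim(H)=O(\Ldim(H))$ remains open. One might hope to separate the two dimensions with a better choice of packings. The next proposition, proved in Appendix~\ref{apx:proofs}, shows that a $d$-packing always has clique dimension $O(d)$.

\begin{proposition}\label{prop:packing-upper}
If $H$ is a $d$-packing and $m\ge2d$, then $\omega_m(H)\le(em/d)^{5d}$. In particular, $\Cdim(H)<33d$.
\end{proposition}

Thus the classes $H_d$ violate every bound of the form $(Cm/d)^d$, but satisfy a bound of the form $(Cm/d)^{Cd}$. We do not know whether the latter holds for all classes of Littlestone dimension $d$. If it does, then clique dimension and Littlestone dimension agree up to a constant factor. It would also be interesting to find the smallest length $m$ at which cliques of size $(cm)^d$ appear, for an absolute constant $c>0$. Theorem~\ref{thm:linear} shows that $m=d^{O(d)}$ suffices.

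\appendix

\section{Set pairs and flats in matroids}\label{apx:matroids}

The pairs of Proposition~\ref{prop:explicit} satisfy a stronger condition than a clique requires: each $B_w$ meets every $A_{w'}$ with $w'\ne w$. This is the condition in Bollob\'as's set-pair inequality, and it has the following version for matroids.

\begin{definition}
A \emph{$(d,b)$-system} of size $N$ in a matroid consists of flats $F_1,\ldots,F_N$ of rank $d$ and sets $B_1,\ldots,B_N$ of at most $b$ elements each, such that $F_j\cap B_i=\emptyset$ if and only if $i=j$.
\end{definition}

Lov\'asz~\cite{Lov77} proved that $N\le\binom{b+d}{d}$ when the matroid is representable over a field. For fixed $d$, this bound is asymptotic to $b^d/d!$.

\begin{theorem}\label{thm:matroid}
Fix $d\ge1$. As $b\to\infty$, the largest size of a $(d,b)$-system in any matroid is $(1+o(1))\,b^d$.
\end{theorem}

\begin{proof}
For the upper bound, fix a system. Let $n_j$ be the largest number of its flats that contain a common flat of rank $j$. The flats $F_i$ are distinct, so $n_d\le1$. Let $G$ be a flat of rank $j<d$ contained in some $F_i$. Every other flat of the system containing $G$ also contains an element $x\in B_i$. Since $x\notin F_i$, the closure of $G\cup\{x\}$ has rank $j+1$. Hence $n_j\le1+b\,n_{j+1}$, and therefore
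\[
N=n_0\le1+b+\cdots+b^d .
\]

For the lower bound, fix $s$, and let $p$ be the largest prime not exceeding $b/(1+d/s)$. By the prime number theorem, $p\sim b/(1+d/s)$. For large $b$, take the pairs $(A_w,B_w)$ of Proposition~\ref{prop:explicit}. To the sets $A_w$, add every $d$-element subset of the domain that lies in none of them. The resulting family has at least two members, each member has at least $d$ points, and every $d$-element set lies in exactly one member. Any such family is the set of hyperplanes of a paving matroid of rank $d+1$~\cite[Section~2.1]{Oxl11}. In this matroid, the pairs $(A_w,B_w)$ form a $(d,b)$-system of size $p^d\sim b^d/(1+d/s)^d$. Since $s$ was arbitrary, the theorem follows.
\end{proof}

\section{Omitted proofs}\label{apx:proofs}

\subsubsection*{Proof of Lemma~\ref{lem:trees}}
\begin{proof}
(i) The first inequality is trivial if $\tau_m(H)=1$. Otherwise, pad each branch of an optimal tree to length $m$ by repeating an entry. Two branches contradict each other at the node where they part, so the padded branches form a clique. Next, a function in $\bits^X$ is consistent with at most one member of a clique. This gives $\omega_m(H)\le|H|$. A uniformly random labeling is consistent with each member with probability at least $2^{-m}$, so it also gives $\omega_m(H)\le2^m$.

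(ii) Attach optimal trees for $H^{x,0}$ and $H^{x,1}$ below a root labeled $x$.

(iii) Start with a single leaf. While the tree has at most $n$ leaves, two distinct concepts reach the same leaf, and we split that leaf at a point where they differ. After $n$ splits, the tree is shattered, has $n+1$ leaves, and has depth at most $n$.

(iv) We use induction on $n$. The bound is trivial for a tree with one leaf. Consider a shattered tree whose root is labeled $x$. Both $H^{x,0}$ and $H^{x,1}$ are nonempty and have Littlestone dimension at most $d$. If both had dimension $d$, then (ii) would give $\Ldim(H)\ge d+1$. So $d\ge1$, and one of them has dimension at most $d-1$. The number of leaves is therefore at most $\binom{n-1}{\le d}+\binom{n-1}{\le d-1}=\binom{n}{\le d}$.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:split}}
\begin{proof}
(i) We follow the count in~\cite{CIR26}. Let $Q$ be a clique of size $N=\omega_m(H)$. Let $n_{x,b}$ be the number of its members containing $(x,b)$, and put $\mu=\max_x\min\{n_{x,0},n_{x,1}\}$. Every two members contradict each other at some point, and each member involves at most $m$ points. Hence
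\[
\binom N2\le\sum_xn_{x,0}\,n_{x,1}\le\mu\sum_x(n_{x,0}+n_{x,1})\le\mu Nm,
\]
so $\mu\ge(N-1)/(2m)>0$. Choose $x$ attaining $\mu$. The members containing $(x,b)$ form a clique of $G_m(H^{x,b})$, which gives the first inequality. Every member of $Q$ is realizable by $H^{x,0}$ or by $H^{x,1}$, which gives the second.

(ii) We use induction on $d$. There is nothing to prove if $\omega_m(H)=1$. Otherwise, take $x$ from (i). As in the proof of Lemma~\ref{lem:trees}(iv), we have $d\ge1$, and one of $H^{x,0}$ and $H^{x,1}$ has Littlestone dimension at most $d-1$. Therefore
\[
\omega_m(H)\le1+2m(2m+1)^{d-1}\le(2m+1)^d.\qedhere
\]
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:packing-upper}}
\begin{proof}
We pass to a subclique with small overlaps and give it an orthogonal representation, in the manner of Lov\'asz~\cite{Lov79}. Let $Q$ be a clique of $G_m(H)$. For $S\in Q$, let $A_S$ and $B_S$ be the sets of points that $S$ labels $1$ and $0$, respectively. Distinct members of $Q$ are realized by distinct concepts, so $|A_S\cap A_T|<d$ for $S\ne T$.

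Call a pair $\{S,T\}$ \emph{heavy} if $|A_T\cap B_S|\ge d$ or $|A_S\cap B_T|\ge d$. Each $d$-element subset of $B_S$ lies in at most one set $A_T$. Hence there are at most $|Q|\binom md$ heavy pairs. By Tur\'an's theorem, there is a subset $Q'\subseteq Q$ with no heavy pair and
\[
|Q'|\ge\frac{|Q|}{2\binom md+1}\ge\frac{|Q|}{3(em/d)^d}.
\]

Put $\theta=2d/m\le1$. For $S\in Q'$, let $\psi_S(x)$ equal $-\theta^{-1/2}$ on $A_S$, equal $\theta^{1/2}$ on $B_S$, and equal $0$ elsewhere. Define a finitely supported vector $v_S$, indexed by the finite sets $U\subseteq X$, by
\[
v_S(U)=
\begin{cases}
\prod_{x\in U}\psi_S(x),&|U\cap A_S|\le2d,\\
0,&\text{otherwise}.
\end{cases}
\]
Let $S,T\in Q'$ be distinct, and let $W$ be the set of points appearing in both. Since the pair is not heavy, $|W\cap A_S|$ and $|W\cap A_T|$ are less than $2d$. The truncation therefore affects no subset of $W$, and
\[
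\langle v_S,v_T\rangle=\sum_{U\subseteq W}\prod_{x\in U}\psi_S(x)\psi_T(x)=\prod_{x\in W}\bigl(1+\psi_S(x)\psi_T(x)\bigr)=0,
\]
because $\psi_S(x)\psi_T(x)=-1$ at any point where $S$ and $T$ contradict each other. Also,
\[
\|v_S\|^2\le(1+\theta)^m\sum_{j=0}^{2d}\binom mj\theta^{-j}
\le e^{2d}\,\theta^{-2d}\Bigl(\frac{em}{2d}\Bigr)^{2d}
=\Bigl(\frac{em}{2d}\Bigr)^{4d}.
\]
Every $v_S$ has $v_S(\emptyset)=1$. Bessel's inequality, applied to the unit vector at the coordinate $\emptyset$, gives $\sum_{S\in Q'}\|v_S\|^{-2}\le1$. Hence $|Q'|\le(em/(2d))^{4d}$, and
\[
|Q|\le3\cdot2^{-4d}\Bigl(\frac{em}{d}\Bigr)^{5d}\le\Bigl(\frac{em}{d}\Bigr)^{5d}.
\]
Finally, $(e\lambda)^5<2^\lambda$ for every real $\lambda\ge33$. Thus $\omega_m(H)<2^m$ whenever $m\ge33d$.
\end{proof}

\end{document}
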